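\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Certifying hyperbolic geometry in degree-neutral networks:\\ from triangles to pentagons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Statistics such as weighted triangles tell a geometric random graph from a particular non-geometric rival. They do not show that a given network has a geometry. We give a local condition that does. It asks that, at every vertex and degree scale, the ends of almost every path with at most three edges share a fixed fraction of their neighbors of sufficiently high degree. Such paths close into many triangles, squares and pentagons. We consider deterministic graphs in which every vertex mixes neutrally with respect to degree, up to constant factors. For these graphs, the condition holds if and only if there is a metric in which edges obey the gravity law of hyperbolic networks, degree classes are evenly spread, and close vertices share neighbors. The metric yields coordinates in a hyperbolic space of bounded dimension. The result covers vertices above a degree cutoff, and pairs whose degree ratio is below a bound that tends to infinity. Sparse geometric inhomogeneous random graphs meet all the hypotheses with a polylogarithmic cutoff. The pentagons cannot be dropped: we construct two scale-free graphs with identical degree-labeled counts of all connected subgraphs on at most four vertices, of which only one has such a metric.
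\end{abstract}
\maketitle

\section{Introduction}

Many networks are well described by giving each vertex a popularity and a hidden position. Two vertices then tend to be linked when their distance is small compared with the product of their popularities. This \emph{gravity law} defines the $\mathbb S^1$ model~\cite{serrano} and the geometric inhomogeneous random graph (GIRG)~\cite{girg}. Once popularity is read as a radial coordinate, it also defines the hyperbolic random graph~\cite{hrg}. Data usually come without positions, so a basic problem is to decide from the edges alone whether positions obeying this law exist~\cite{review}.

Michielan, Litvak and Stegehuis~\cite{mls} showed that triangle counts and clustering coefficients can fail at this task. They proposed the weighted triangle count
\begin{equation}\label{eq:W}
W=\sum_{\text{triangles }uvw}\frac1{d_ud_vd_w},
\end{equation}
which separates the GIRG from its non-geometric counterpart. They also expected other clustered models to have large $W$, and left open how to tell such models from geometric ones. Treating the rivals one at a time cannot close this question. One needs a property of the edges that \emph{implies} geometry, however the network was made.

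Krioukov~\cite{krioukov} asked for such sufficient conditions. He gave a maximum-entropy argument that strong clustering at every vertex is one, for ensembles with homogeneous degrees. For hyperbolic geometry the problem is recorded as open in~\cite{kitsak}. Self-similar clustering is a known signature~\cite{serrano}, while clustering without geometry has been found in~\cite{aliakbarisani,catanzaro}. The subgraphs that best separate two given models are studied in~\cite{weak}, and triangles, squares and pentagons are used in~\cite{almagro} to fit the dimension of a geometry that is assumed to exist. The closest results for arbitrary graphs show that many triangles~\cite{gupta}, or many weighted triangles~\cite{basu}, force dense clusters. They do not produce a metric.

In this paper we give a necessary and sufficient condition, in terms of cycles of length at most five. It applies to deterministic graphs in which every vertex has, up to constant factors, the number of neighbors of each degree that uncorrelated mixing predicts. Geometry means that edges obey the gravity law, that degree classes are evenly spread, and that close vertices share neighbors. All statements concern vertices above a degree cutoff and degree ratios within a growing window. We also show that counts of subgraphs on at most four vertices cannot decide the question, however they are weighted by degrees.

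The proof relies on Frink's metrization lemma~\cite{frink} and Assouad's embedding theorem~\cite{assouad}. The main work is to pass from a statement about most paths to a statement about all chains of similar vertices. Using common neighbors for this purpose is an idea from approximate groups and approximate equivalence relations~\cite{tao,hrushovski}. Our hierarchy of scales resembles a hyperbolic filling~\cite{bourdon}. The counterexample uses towers of expanding lifts~\cite{bilu,mss}.

\paragraph*{Notation.}
Graphs are finite and simple, and $d_u$ is the degree of $u$. An \emph{error function} is a nonincreasing $\eps:[0,\infty)\to[0,1]$ that tends to zero. We write $f\asymp g$ when $f/g$ lies between two positive constants, and w.h.p.\ for ``with probability tending to one''.

\section{Models}

Our reference example is the GIRG in the form used in~\cite{mls}. Its $n$ vertices have independent Pareto weights $w_u$, with density exponent $\tau\in(2,3)$ and mean $\mu$, and independent uniform positions $x_u$ on the torus $[0,1]^d$ with the maximum norm. For some $\gamma>1$, edges appear independently with probability
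\begin{equation}\label{eq:girg}
(1-\gamma^{-1})\,2^{-d}\min\Big(\frac{w_uw_v}{\mu n\|x_u-x_v\|^d},1\Big)^{\gamma}.
\end{equation}
We now express its features in a form that makes sense for any graph.

\paragraph*{Degree levels.}
Fix a number $N>0$, which plays the role of $\mu n$, and integers $M$ and $0\le\omega\le2M$. We call $k=2^{-M}\sqrt N$ the \emph{cutoff}, and assume $k\ge2$. We call $\omega$ the \emph{window}. For integers $-\omega/2\le a\le M$, \emph{level} $a$ is
\[
V_a=\{u:\ 2^{-a}\sqrt N\le d_u<2^{1-a}\sqrt N\}.
\]
Larger levels thus contain smaller degrees. Let $V$ be the union of the levels, $\nu_a$ the uniform probability measure on $V_a$, and $\Gamma_b(u)$ the set of neighbors of $u$ in $V_b$. For $u\in V_a$ and $v\in V_b$ we have $d_ud_v/N\asymp2^{-a-b}$. The gravity law predicts that an edge between them spans a region of volume about $2^{-a-b}$.

A \emph{type} of length $\ell\ge1$ is a sequence $\ba=(a_0,\dots,a_\ell)$ of integers at most $M$. Its \emph{depth} and \emph{floor} are
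\[
s(\ba)=\min_{1\le i\le\ell}(a_{i-1}+a_i),\qquad \sigma(\ba)=\max\big(0,\ 2\max_i a_i-\omega\big).
\]
A path through these levels is predicted to span volume about $2^{-s(\ba)}$. The type is \emph{admissible} if $s(\ba)\ge\sigma(\ba)$. Its entries are then at least $-\omega/2$, and all its segments are admissible. A pair $(a,b)$ is admissible exactly when $a+b\ge0$ and $|a-b|\le\omega$. Some window is unavoidable, because a vertex of low degree typically has no neighbors of very high degree.

\begin{definition}
The graph is \emph{$\kappa$-neutral} if all levels are nonempty and
\begin{equation}\label{eq:neutral}
\kappa^{-1}2^{-a-b}\le\nu_b(\Gamma_b(u))\le\kappa\,2^{-a-b}
\end{equation}
for every admissible pair $(a,b)$ and every $u\in V_a$.
\end{definition}

Neutrality only excludes strong degree correlations. It says nothing about which vertices are linked.

\paragraph*{Similarity.}
Given levels $a,b$ and an integer $q$, put $j=q-\min(a,b)$. The \emph{wedge} $[a,b]_q=(a,j,b)$ has depth $q$. Fix $c\in(0,1]$. When the wedge is admissible, we call $u\in V_a$ and $v\in V_b$ \emph{similar at depth $q$}, written $u\approx_qv$, if
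\begin{equation}\label{eq:similar}
|\Gamma_j(u)\cap\Gamma_j(v)|\ge c\,\min\big(|\Gamma_j(u)|,|\Gamma_j(v)|\big).
\end{equation}
This is the topological overlap of~\cite{ravasz}, restricted to one level. If $\ba$ has ends $a,b$ and $q\le s(\ba)$, then $j\le\max_ia_i$. Hence
\begin{equation}\label{eq:floor}
\sigma([a,b]_q)\le\sigma(\ba),
\end{equation}
and the wedge is admissible whenever $\sigma(\ba)\le q\le s(\ba)$.

\begin{definition}
A \emph{latent geometry} with parameters $(\alpha,K,c,\eps)$, where $\alpha,K>0$ and $\eps$ is an error function, is a pseudometric $\rho\le1$ on $V$ whose balls $B_s(u)=\{v:\rho(u,v)^\alpha\le2^{-s}\}$ have the following properties, for every level $a$ and every $u\in V_a$.
\begin{itemize}
\item[(G1)] \emph{Gravity law.} If $\sigma(a,b)\le q\le a+b$, then at most a fraction $\eps(a+b-q)$ of $\Gamma_b(u)$ lies outside $B_q(u)$.
\item[(G2)] \emph{Even spread.} If $[a,b]_s$ is admissible, then $K^{-1}2^{-s}\le\nu_b(B_s(u))\le K2^{-s}$.
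\item[(G3)] \emph{Homophily.} If $\sigma([a,b]_s)\le q\le s$, then at most a fraction $\eps(s-q)$ of the vertices $v\in V_b\cap B_s(u)$ have $u\not\approx_qv$.
\end{itemize}
\end{definition}

Property (G1) says that $\rho(u,v)^\alpha$ rarely exceeds a large multiple of $d_ud_v/N$ along an edge, as in~\eqref{eq:girg}. Property (G2) forbids achieving this by crowding the vertices together. In a neutral graph, the two imply that $u$ is linked to a positive fraction of the vertices within its range. No independence between edges is required.

We say that a \emph{sequence} of graphs has one of the properties in this paper if, for some windows $\omega\to\infty$, all but finitely many of its members have it with the same parameters. Appendix~\ref{app:girg} checks that the definitions capture the reference model.

\begin{theorem}\label{thm:girg}
In the GIRG~\eqref{eq:girg}, take $N=\mu n$, let $\omega\to\infty$, and suppose that $k^{3-\tau}\ge4^\omega\log n$. Then w.h.p.\ the graph is neutral and the torus distance is a latent geometry with $\alpha=d$, with parameters that do not depend on $n$.
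\end{theorem}

For example, one may take $k\asymp(\log n)^{2/(3-\tau)}$ and $\omega=\lfloor\frac13\log_2\log n\rfloor$.

\section{Triangle and square counts}

One might hope to improve~\eqref{eq:W} by choosing better weights, or by adding squares and other subgraphs on four vertices. No such choice certifies geometry. Call two graphs \emph{$g$-twins} if, for every connected graph $F$ on at most $g$ vertices and every assignment of integers to the vertices of $F$, they contain equally many copies of $F$ whose vertices have those degrees.

\begin{theorem}\label{thm:twins}
Let $\tau\in(2,3)$ and $g\ge4$. There are neutral sequences of $g$-twins $G$ and $G'$, with $|V_a|\asymp2^{(\tau-1)a}|V_0|$, such that (G1) and (G2) can be satisfied for $G$ but not for $G'$. The cutoff may grow arbitrarily slowly with the number of vertices. For $g=4$, the sequence $G$ can be chosen to have a latent geometry, that is, to satisfy (G3) as well.
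\end{theorem}

The condition on $|V_a|$ says that the degrees above the cutoff follow a power law with exponent $\tau$. Twins have the same value of $W$, the same average clustering coefficient, and the same clustering as a function of degree.

The construction is in Appendix~\ref{app:twins}. Both graphs are built by repeatedly doubling a small graph without short cycles. In $G$ each doubling makes two separate copies. In $G'$ the copies are interlaced so as to form an expander. A small subgraph cannot tell which was done.

Since $g$ is arbitrary, no subgraph counts of bounded size characterize (G1) and (G2) alone. This is why homophily is part of our definition.

\section{Pentagons}

Let $\ba$ be an admissible type. A \emph{rooted walk} $(v_0,\dots,v_\ell)$ of type $\ba$ is obtained by fixing a position $i$ and a root $v_i\in V_{a_i}$, and then walking away from the root independently in both directions. Each step goes to a uniformly chosen neighbor in the prescribed level. As in~\eqref{eq:W}, paths are thus weighted by inverse degrees, now counted level by level.

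\begin{definition}
A neutral graph satisfies the \emph{pentagon condition} with parameters $(c,\eps)$ if every rooted walk of an admissible type $\ba$ of length $\ell\le3$ satisfies
\begin{equation}\label{eq:P}
\P(v_0\not\approx_qv_\ell)\le\eps\big(s(\ba)-q\big)\qquad\text{for all }\sigma(\ba)\le q\le s(\ba).
\end{equation}
\end{definition}

Lowering $q$ means looking for common neighbors of higher degree. Each common neighbor of the ends that is not on the path closes it into a triangle, a square or a pentagon. The condition involves no positions, and the probabilities in~\eqref{eq:P} can be computed in polynomial time from one snapshot. The threshold $c$ may be small, but it must stay fixed while the error tends to zero. Our main result is the following.

\begin{theorem}\label{thm:main}
A neutral sequence of graphs has a latent geometry if and only if it satisfies the pentagon condition. More precisely, let $G$ be $\kappa$-neutral with window $\omega$.
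\begin{itemize}
\item[(a)] Given $\kappa,c,\eps$, there are constants $C,\alpha,K$ and an error function $\eps'$ with the following property. If $\omega\ge C$ and $G$ satisfies the pentagon condition with parameters $(c,\eps)$, then $G$ has a latent geometry with parameters $(\alpha,K,c,\eps')$ and window $\omega-C$.
\item[(b)] If $G$ has a latent geometry with parameters $(\alpha,K,c,\eps)$, then it satisfies the pentagon condition with parameters $(c,\eps')$, where $\eps'$ depends only on $\kappa,\alpha,K,\eps$.
\end{itemize}
\end{theorem}

The constants do not depend on the size of the graph or on the number of levels. The sizes of the levels are arbitrary, so no degree exponent has to be estimated. By Theorems~\ref{thm:girg} and~\ref{thm:main}, the GIRG passes the test above a polylogarithmic cutoff, and every neutral sequence without latent geometry fails it. The case $\ell=3$ is essential: the graph $G'$ of Theorem~\ref{thm:twins} satisfies~\eqref{eq:P} for $\ell\le2$ with no errors at all (Appendix~\ref{app:twins}).

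Part (b) follows from the triangle inequality (Appendix~\ref{app:necessary}). For part (a), it is tempting to give each edge its predicted length and to take shortest paths. This fails because the few long edges create shortcuts. We work with similar pairs instead, which are joined by many paths. Pentagons let us replace three steps of a walk by two steps of a larger range. Repeating this, we extend~\eqref{eq:P} to walks of any fixed length \emph{with the same threshold $c$} (Appendix~\ref{app:walks}). It follows that every chain of similar vertices of bounded length shrinks when seen from a level of much higher degree. This contraction produces the metric (Appendices~\ref{app:metric} and~\ref{app:properties}).

\section{Hyperbolic coordinates}

The metric can be replaced by the angular distance on a sphere, which gives the usual hyperbolic picture. The proof is in Appendix~\ref{app:sphere}.

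\begin{corollary}\label{cor:hyp}
If a neutral sequence of graphs satisfies the pentagon condition, then $V$ can be placed on a sphere $\mathbb S^D$ of fixed dimension so that the angular distance $\theta_{uv}$ is a latent geometry, with some exponent $\alpha$. Give $u$ the radial coordinate
\[
R_u=R-\frac2\alpha\ln d_u,\qquad R=\frac2\alpha\ln N,
\]
in the hyperbolic space $\mathbb H^{D+1}$. Then, for all $u,v\in V$,
\begin{equation}\label{eq:hyp}
\big(\operatorname{dist}_{\mathbb H}(u,v)-R\big)_+=\frac2\alpha\Big(\ln\frac{N\theta_{uv}^\alpha}{d_ud_v}\Big)_++O(1).
\end{equation}
\end{corollary}

The radial coordinates have the same form as in~\cite{hrg}. By (G1), the edges from any vertex to any level well inside the window have hyperbolic length at most $R+O(1)$, apart from an arbitrarily small fraction. By (G2), the vertices of that level within this distance outnumber the neighbors by at most a constant factor.

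\section{Conclusion and discussion}

For graphs with neutral degree mixing, latent geometry in the sense of (G1)--(G3) is equivalent to a local property of cycles of length at most five. The equivalence holds for individual graphs, so no non-geometric null model has to be chosen. Triangles and squares do not suffice under any weighting by degrees.

The result has limitations. Neutrality and the pentagon condition are required at every vertex of $V$. In a sparse GIRG we verify them only above a polylogarithmic cutoff, which leaves out most vertices. The proof of Theorem~\ref{thm:main} uses only~\eqref{eq:neutral} and~\eqref{eq:P}, so exceptional vertices may be removed from the levels beforehand. Still, a version that assumes only averages over each level would be more useful for data.

Our constants are large and do not give a calibrated test for a network of fixed size. The exponent $\alpha$ and the dimension $D$ are not estimates of the smallest possible dimension, and the vertices need not fill the sphere. Finally, we do not claim that edges are independent given the positions. Deciding whether a network is a typical sample from one particular geometric model is a finer question.

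\appendix

\section{Latent geometry in GIRGs}\label{app:girg}

We prove Theorem~\ref{thm:girg}. Put $y=w_uw_v/N$. Averaging~\eqref{eq:girg} over $x_v$ gives
\[
(1-\gamma^{-1})2^{-d}\int_0^1\min(2^dy/z,1)^\gamma\,dz .
\]
This is at most $y$, is of order $\min(y,1)$, and is $(1+o(1))y$ as $y\to0$. Given its weight and position, $u$ therefore has a binomial degree whose mean increases with $w_u$ and equals $(1+o(1))w_u$ for $w_u=o(n)$.

Let $I_b$ and $O_b$ be the sets of vertices with $2^bw_u/\sqrt N$ in $[1.1,1.9]$ and in $[0.9,2.1]$, respectively. The boundaries of all levels lie between $k\gg\log n$ and $2^{1+\omega/2}\sqrt N=o(n)$. By Chernoff bounds, w.h.p.\ $I_b\subseteq V_b\subseteq O_b$ for all $b$. Both $I_b$ and $O_b$ have expected size of order $n_b=n(2^{-b}\sqrt N)^{1-\tau}$, and
\begin{equation}\label{eq:large}
n_b2^{-s}\ge\mu^{-1}k^{3-\tau}2^{-\omega}\ge\mu^{-1}2^\omega\log n\qquad(0\le s\le2b+\omega).
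\end{equation}
An admissible type with an entry $b$ has its depth in this range.

Each count below is binomial, given the weights and positions of the one or two vertices involved. We use $I_b$ for lower bounds and $O_b$ for upper bounds. Chernoff bounds, \eqref{eq:large} and a union bound give all the following statements at once, w.h.p.

The size of $V_b$ is of order $n_b$. For admissible types, $u\in V_a$ has of order $n_b2^{-a-b}$ neighbors in $V_b$, and $B_s(u)$ contains of order $n_b2^{-s}$ vertices of $V_b$. This gives neutrality and (G2).

The expected number of neighbors of $u$ in $O_b\setminus B_{a+b-t}(u)$ is $O(2^{-(\gamma-1)t}n_b2^{-a-b})$. The actual number is at most twice its mean plus $O(\log n)$. In (G1) we have $t=a+b-q\le\omega$. By~\eqref{eq:large}, the fraction of such neighbors is therefore $O(2^{-(\gamma-1)t}+2^{-t})$, which proves (G1).

For (G3), let $u\in O_a$ and $v\in O_b$ be distinct and within distance $2^{-q/d}$. By symmetry assume $a\le b$, and put $j=q-a$. A vertex of $I_j$ within distance $2^{-(b+j)/d}$ of $v$ is within distance $2\cdot2^{-q/d}$ of $u$. By~\eqref{eq:girg}, it connects to both with probability bounded below. So $u$ and $v$ have at least a constant times $n_j2^{-b-j}\asymp|\Gamma_j(v)|$ common neighbors in $V_j$. Hence (G3) holds without exceptions if $c$ is small enough. \qed

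\section{Two graphs with the same small subgraphs}\label{app:twins}

We prove Theorem~\ref{thm:twins}. A \emph{2-lift} of a graph $H$ is a graph with a two-to-one homomorphism onto $H$ that is bijective on every neighborhood. Its girth is at least that of $H$. Its spectrum consists of that of $H$ and of $|V(H)|$ new eigenvalues~\cite{bilu}. Every cubic graph has a 2-lift whose new eigenvalues are all at most $2\sqrt2$~\cite{mss}.

Let $H_0$ be a connected cubic graph of girth greater than $g$. For $g=4$, take the Petersen graph, which has girth five and diameter two. Let $H_{s+1}$ be a 2-lift of $H_s$. For $G$ we always take two disjoint copies. For $G'$ we always take a lift from~\cite{mss}.

\paragraph*{Construction.}
Let $M,\omega\to\infty$, with $\omega\le2M$ even. For $-\omega/2\le a\le M$ put
\[
V_a=V(H_{2a+\omega})\times\{1,\dots,m_a\},\qquad m_a=4\big\lceil2^{(3-\tau)(M-a)}\big\rceil .
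\]
For $0\le s\le2a+\omega$, write $u^{(s)}$ for the image of $u\in V_a$ in $H_s$. For every admissible pair $(a,b)$, join distinct $u\in V_a$ and $v\in V_b$ when $u^{(a+b)}$ and $v^{(a+b)}$ are equal or adjacent.

The set $\Gamma_b(u)$ then consists of four cells of $2^{b-a+\omega}m_b\ge4$ vertices each, with $u$ itself removed if $a=b$. This gives~\eqref{eq:neutral}. Put $\sqrt N=\sum_b2^{b+\omega+2}m_b\asymp2^{M+\omega}$. So far each $u\in V_a$ has degree at most $2^{-a}\sqrt N$. Attach leaves to raise it to $\lceil2^{-a}\sqrt N\rceil$. The sets $V_a$ are now the degree levels. They have the stated sizes, and $k\asymp2^\omega$.

\paragraph*{The graphs are twins.}
Ignore the leaves, and allow $u=v$ in the adjacency rule. Let $F$ be connected, with at most $g$ vertices, each labeled by a level. We count the level-preserving homomorphisms from $F$. We may assume that all edges of $F$ have admissible types, and then loops impose no constraint.

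Choose a spanning tree of $F$ with maximum total depth. A homomorphism of this tree is specified by the image of a root and, for each tree edge, by two choices. The first is whether to stay or to take one of three edges in $H_0$, a choice that lifts uniquely. The second is a vertex in the resulting cell.

A non-tree edge of depth $s$ is spanned by a tree path with at most $g-1$ edges, all of depth at least $s$. The images of its ends in $H_s$ are therefore joined by the lift of the chosen walk in $H_0$. Since $H_s$ has girth greater than $g$, these images are equal or adjacent exactly when that walk has length at most one after its backtracking is erased. This does not depend on the lifts, so the homomorphism counts agree for $G$ and $G'$.

Inclusion--exclusion over identifications of vertices gives the same conclusion for injective homomorphisms. Subgraphs containing leaves also agree, because the number of leaves at a vertex depends only on its level.

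\paragraph*{Similar pairs.}
Let $a\le b$ and $j=q-a$, and suppose that $u^{(q)}$ and $v^{(q)}$ are within distance two in $H_q$. The four cells of $\Gamma_j(v)$ project onto the closed neighborhood of $v^{(q)}$. One of them therefore projects into the closed neighborhood of $u^{(q)}$. All vertices of this cell other than $u$ and $v$ are common neighbors, so $u\approx_qv$ with $c=1/8$. In particular, both graphs satisfy~\eqref{eq:P} for $\ell\le2$ without errors.

\paragraph*{The geometry of $G$.}
Here $V(H_s)=V(H_0)\times\{0,1\}^s$, so each vertex of $V$ carries a binary word. Pad the words with zeros, let $\rho(u,v)=2^{-i}$ when the longest common prefix has length $i\le\infty$, and take $\alpha=1$. Then (G1) holds without errors, and (G2) holds with $K=1$. For the Petersen graph, $\rho(u,v)\le2^{-q}$ implies that $u^{(q)}$ and $v^{(q)}$ are within distance two, which gives (G3).

\paragraph*{The graph $G'$ has no geometry.}
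Put $z=2^\omega m_M$. The random walk on the regular graph induced by $V_M$ has eigenvalues $-1/(4z-1)$ and $(z(1+\vartheta)-1)/(4z-1)$, where $\vartheta$ runs over the spectrum of $H_{2M}$. All but the top one have absolute value at most a constant $\lambda<1$.

Suppose that (G1) and (G2) hold, and fix an integer $t$ with $1-\eps(t)>\lambda$. Fix $\ell$, and put $q=2M-t-\lceil\alpha\log_2\ell\rceil$. By (G1) and the triangle inequality, a walk of $\ell$ steps from $u\in V_M$ ends in $B=B_q(u)$ with probability at least $(1-\eps(t))^\ell$. By (G2), $\nu_M(B)\le2K\ell^\alpha2^{t-2M}$. After one step the density of the walk has squared $L^2(\nu_M)$ norm at most $\kappa2^{2M}$. Hence
\[
(1-\eps(t))^\ell\le\nu_M(B)+\lambda^{\ell-1}\big(\kappa2^{2M}\nu_M(B)\big)^{1/2}\le o(1)+\lambda^{\ell-1}\big(2^{t+1}\kappa K\ell^\alpha\big)^{1/2}.
\]
This is false for a large enough fixed $\ell$. \qed

\section{From short walks to long chains}\label{app:walks}

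In Appendices~\ref{app:walks}--\ref{app:properties} we prove Theorem~\ref{thm:main}(a). All constants depend only on $\kappa,c,\eps$, and $\omega$ is assumed to exceed a suitable such constant.

Let $p_\ba(u,\cdot)$ be the density, with respect to $\nu_{a_\ell}$, of the last vertex of a walk of type $\ba$ started at $u$. Let $\bar\ba$ be the reversed type. The first lemma uses only neutrality.

\begin{lemma}\label{lem:density}
For admissible types,
\begin{align}
p_\ba(u,v)&\le\kappa^{2\ell}\,p_{\bar\ba}(v,u),\label{eq:rev}\\
p_\ba(u,v)&\le\kappa^{2\ell}\,2^{s(\ba)},\label{eq:upper}\\
p_{[a,b]_q}(u,v)&\ge c\kappa^{-3}2^q\qquad\text{if }u\approx_qv.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
A step from level $a$ to level $b$ has density zero on non-edges, and density within a factor $\kappa$ of $2^{a+b}$ on edges. This gives~\eqref{eq:rev}. In particular, a step multiplies the supremum of a density by at most $\kappa^2$. Right after the step of least depth the density is at most $\kappa2^{s(\ba)}$, so~\eqref{eq:upper} follows. For~\eqref{eq:lower}, the common neighbors in level $j=q-\min(a,b)$ have measure at least $c\kappa^{-1}2^{-j-\max(a,b)}$. On this set, the product of the two step densities is at least $\kappa^{-2}2^{a+b+2j}$.
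\end{proof}

\begin{lemma}\label{lem:long}
For every $\ell$ there is an error function $\eps_\ell$ such that~\eqref{eq:P} holds, with $\eps_\ell$ in place of $\eps$ and the same $c$, for all rooted walks of length at most $\ell$.
\end{lemma}

\begin{proof}
We use induction on $\ell\ge4$. Put $t=s(\ba)-q$ and choose an integer $0\le t'\le t$. Let $s'\ge s(\ba)$ be the depth of $(a_0,a_1,a_2,a_3)$. By~\eqref{eq:P}, the event $E=\{v_0\approx_{s'-t'}v_3\}$ fails with probability at most $\eps(t')$. If the root lies beyond position 3, this follows by conditioning on $v_3$.

Let $\ba'$ be obtained from $\ba$ by replacing its first three steps with the wedge $[a_0,a_3]_{s'-t'}$. It has length $\ell-1$ and depth at least $s(\ba)-t'$. By~\eqref{eq:floor}, its floor is at most $\sigma(\ba)$. We claim that the law of $(v_0,v_\ell)$, restricted to $E$, is at most $L=\kappa^92^{t'}/c$ times a mixture of the corresponding laws for rooted walks of type $\ba'$.

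Suppose that the root is at position 3 or later. Given $v_3,\dots,v_\ell$, the vertex $v_0$ has density at most $\kappa^62^{s'}$ by~\eqref{eq:upper}. On $E$, by~\eqref{eq:lower}, this is at most $L$ times the density of a wedge walk from $v_3$. The claim holds with the original root.

Suppose that the root is at position 0, 1 or 2. Then $v_0$ and $v_3$ are independent. One of them is reached from the root through a step of depth $s'$, so it has density at most $\kappa^62^{s'}$. On $E$ this is at most $L$ times the density of a wedge walk from the other one, which we take as the new, random, root. The rest of the walk depends only on $v_3$, so the claim holds again.

Therefore
\[
\P(v_0\not\approx_qv_\ell)\le\eps(t')+c^{-1}\kappa^92^{t'}\eps_{\ell-1}(t-t').
\]
The minimum of the right side over $t'$ is nonincreasing in $t$ and tends to zero.
\end{proof}

For $0\le h\le M$, let $\Delta_h$ be the graph distance on $V_h$ in which $x$ and $y$ are adjacent when $x\approx_{2h}y$. This relation compares $\Gamma_h(x)$ with $\Gamma_h(y)$, and it is reflexive. The next two lemmas hold for \emph{every} short chain of similar vertices.

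\begin{lemma}\label{lem:chain}
There are an integer $t_0\ge1$ and a constant $\beta>0$ with the following property. For $t_0\le h\le M$, let $\bc_h$ be the type of length $59$ made of the step $(h,h)$ followed by $29$ wedges $(h,h-t_0,h)$. If $\Delta_h(x,y)\le30$, then the walk of type $\bc_h$ from $x$ ends in $\Gamma_h(y)$ with probability at least $\beta$.
\end{lemma}

\begin{proof}
Take a chain $x=x_0\approx_{2h}\dots\approx_{2h}x_{30}=y$, and put $S_i=\Gamma_h(x_{i-1})\cap\Gamma_h(x_i)$. Then $\nu_h(S_i)\ge c\kappa^{-1}2^{-2h}$, and $S_i$ is at least a fraction $c\kappa^{-2}$ of both neighborhoods. Choose $z_i\in S_i$ uniformly and independently.

The law of $(z_i,z_{i+1})$ is at most $\kappa^4c^{-2}$ times that of the ends of a walk of type $(h,h,h)$ rooted at its center $x_i$. Choose $t_0$ with $29\kappa^4c^{-2}\eps(t_0)\le1/2$. By~\eqref{eq:P}, with probability at least $1/2$ we have $z_i\approx_{2h-t_0}z_{i+1}$ for all $i$.

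Put $L=\kappa^42^{t_0}/c^2$. On this event, by~\eqref{eq:lower}, the density of $z_{i+1}$ is at most $L\,p_{(h,h-t_0,h)}(z_i,z_{i+1})$. The density of $z_1$ is at most $L\,p_{(h,h)}(x,z_1)$. Integrating the product of these bounds shows that the walk ends in $S_{30}\subseteq\Gamma_h(y)$ with probability at least $\beta=1/(2L^{30})$.
\end{proof}

When a level $h$ is understood, $Y_x$ denotes a uniform element of $\Gamma_h(x)$. Different such variables are drawn independently, even if their subscripts happen to be the same vertex.

\begin{lemma}\label{lem:contract}
The following holds for every large enough integer $r$, provided that $\omega\ge2r$. If $h\ge0$, $g=h+r\le M$ and $\Delta_g(x,y)\le30$, then
\[
\P\big(\Delta_h(Y_x,Y_y)\le2\big)\ge0.98 .
\]
\end{lemma}

\begin{proof}
Call $z\in V_g$ \emph{bad for $x$} if $\P(Y_x\not\approx_{2h}Y_z)>0.01$, and likewise for $y$. It suffices to find a vertex that is bad for neither.

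Take $r\ge t_0$, and let $Z$ be the end of the walk of type $\bc_g$ from $x$. Adding a step to level $h$ at both ends gives a walk of length 61, rooted at $x$, with depth $2h+r$ and floor at most $2h$. By Lemma~\ref{lem:long} and Markov's inequality, $Z$ is bad for $x$ with probability at most $100\,\eps_{61}(r)$.

The same argument for the type $(h,g,g,h)$ shows that at most a fraction $100\,\eps(r)$ of $\Gamma_g(y)$ is bad for $y$. By~\eqref{eq:neutral} and~\eqref{eq:upper}, $Z$ lies in this part of $\Gamma_g(y)$ with probability at most $100\,\kappa^{119}\eps(r)$.

For large $r$ these two probabilities sum to less than $\beta$. Lemma~\ref{lem:chain} then gives the required vertex.
\end{proof}

\section{Construction of the metric}\label{app:metric}

Fix an integer $m\ge1$ with $\eps_6(m)\le0.01$, and then $r\ge\max(t_0,m)$ as in Lemma~\ref{lem:contract}. Assume $\omega\ge4r$. Let $\mathcal H$ be the set of multiples of $r$ in $[r,M]$. We give each vertex an address, consisting of representatives in the levels of $\mathcal H$.

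\paragraph*{Probes.}
A \emph{probe} of $u$ at level $h$ is the last vertex of a walk from $u$ to $V_h$ that has length at most 3, depth at least $2h+m$ and floor at most $2h$. Two independent probes of $u$ are the ends of a walk rooted at $u$. By Lemma~\ref{lem:long}, they are similar at depth $2h$ with probability at least $0.99$.

For $u\in V_a$, put $a'=\max(h,2h-a)+m$. Call $h\in\mathcal H$ \emph{visible} from $u$ if
\begin{equation}\label{eq:visible}
a'\le M\qquad\text{and}\qquad2\max(a,a')-2h\le\omega-2r .
\end{equation}
The visible levels form an interval of $\mathcal H$, because $a'$ and $a'-h$ are nondecreasing in $h$ while $a-h$ is decreasing.

If $h$ is visible, the type $(a,a',h)$ defines a probe $X$, which we call standard. Averaging over an independent copy of $X$ gives a vertex $\pi_hu\in V_h$ with $\P(X\approx_{2h}\pi_hu)\ge0.99$. Every probe $X'$ of $u$ at level $h$ then satisfies
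\begin{equation}\label{eq:probe}
\P\big(\Delta_h(X',\pi_hu)\le2\big)\ge0.98 .
\end{equation}

If $h\in\mathcal H$ is smaller than the visible levels of $u$, define recursively $\pi_hu=\pi_h(\pi_{h+r}u)$. This makes sense because $h$ is visible from every vertex of $V_{h+r}$. We leave $\pi_hu$ undefined if $h$ is larger than the visible levels, or if there are none.

\paragraph*{Consecutive representatives.}
Let $h\in\mathcal H$, and suppose that $x=\pi_{h+r}u$ is defined. We claim that
\begin{equation}\label{eq:consistent}
\P\big(\Delta_h(Y_x,\pi_hu)\le4\big)\ge0.94 .
\end{equation}
If $h$ is not visible from $u$, then $\pi_hu=\pi_hx$ and $Y_x$ is a probe of $x$, so~\eqref{eq:probe} applies.

Otherwise both $h$ and $h+r$ are visible. Let $X$ be the standard probe of $u$ at level $h+r$. By~\eqref{eq:probe} and Lemma~\ref{lem:contract}, we have $\Delta_h(Y_X,Y_x)\le2$ with probability at least $0.96$. The margin $2r$ in~\eqref{eq:visible} ensures that $Y_X$ is a probe of $u$ at level $h$. Applying~\eqref{eq:probe} to it proves~\eqref{eq:consistent}.

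\paragraph*{Metrization.}
Let $U_0=V\times V$. For a positive multiple $h$ of $r$, let $U_h$ consist of the diagonal and of all pairs $(u,v)$ such that $\pi_hu$ and $\pi_hv$ are defined and $\Delta_h(\pi_hu,\pi_hv)\le10$. These relations are symmetric, and
\begin{equation}\label{eq:frink}
U_{h+r}\circ U_{h+r}\circ U_{h+r}\subseteq U_h .
\end{equation}
Indeed, let $h\ge r$ and let $u\ne v$ be related by the left side. Then $x=\pi_{h+r}u$ and $y=\pi_{h+r}v$ satisfy $\Delta_{h+r}(x,y)\le30$. The event in Lemma~\ref{lem:contract} and the events~\eqref{eq:consistent} for $u$ and $v$ occur together with positive probability. Hence $\Delta_h(\pi_hu,\pi_hv)\le4+2+4$.

Frink's lemma~\cite{frink} applies to symmetric reflexive relations that satisfy $U_0=V\times V$ and~\eqref{eq:frink}. It gives a pseudometric $\rho_0$ with $f/2\le\rho_0\le f$, where $f(u,v)=\inf\{2^{-i}:(u,v)\in U_{ir}\}$. Put $\alpha=2r$. Then $\rho_0\le1$ and, for $h\in\mathcal H$,
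\begin{equation}\label{eq:sandwich}
\{\rho_0^\alpha\le2^{-2h-2r}\}\subseteq U_h\subseteq\{\rho_0^\alpha\le2^{-2h}\}.
\end{equation}

\section{Properties of the metric}\label{app:properties}

\begin{lemma}\label{lem:short}
Consider an admissible type of length at most 2, with ends $a,b$, depth $s$ and largest entry $A$. Let $h\in\mathcal H$ satisfy $t:=s-2h\ge2m$ and $2A-2h\le\omega-2r$. Then $h$ is visible from $V_a$ and $V_b$, and the types $(a,A,h)$ and $(b,A,h)$ define probes. Moreover, the walk from any $u\in V_a$ ends at a vertex $v$ with $(u,v)\notin U_h$ with probability at most $2\eps_6(t/2)$.
\end{lemma}

\begin{proof}
We have $a+A\ge s$ and $2A\ge s$. Hence $\max(h,2h-a)+m\le A$, and $(a,A,h)$ has depth at least $2h+t/2$. The same holds for $b$. This proves the first assertions.

Attach these probes $X_u$ and $X_v$ to the ends of the walk. The result is a walk of length at most 6 rooted at $u$, so $\P(X_u\not\approx_{2h}X_v)\le\eps_6(t/2)$. By Markov's inequality, except with probability $2\eps_6(t/2)$, the vertex $v$ satisfies $\P(X_u\approx_{2h}X_v\mid v)\ge1/2$. For such $v$, \eqref{eq:probe} gives $\Delta_h(\pi_hu,\pi_hv)\le2+1+2$.
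\end{proof}

Fix an integer $T\ge2m$ with $\eps_6(T/2)\le1/4$, and define
\[
\rho^\alpha=2^{-T-2r}\rho_0^\alpha,\qquad\omega'=\omega-T-8r .
\]
We verify (G1)--(G3) for $\rho$ with window $\omega'$.

\paragraph*{Gravity law and lower volume bound.}
Take a walk from $u$ to $v$ of an admissible type with length at most 2, depth $s$ and largest entry $A$. We claim that
\begin{equation}\label{eq:short}
\P\big(v\notin B_q(u)\big)\le2\eps_6\Big(\frac{s-q+T}2\Big)\qquad\text{for }2A-\omega'\le q\le s .
\end{equation}
If $q<T+2r$, then $B_q(u)=V$. Otherwise choose $h\in\mathcal H$ with $q-T-2r<2h\le q-T$. Lemma~\ref{lem:short} applies, and by~\eqref{eq:sandwich}, $(u,v)\in U_h$ implies $v\in B_q(u)$. This proves the claim.

For walks of length one, \eqref{eq:short} is (G1). For the wedge $[a,b]_s$ and $q=s$, it shows that the walk ends in $B_s(u)$ with probability at least $1/2$. By~\eqref{eq:upper},
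\begin{equation}\label{eq:vol}
\nu_b(B_s(u))\ge\tfrac12\kappa^{-4}2^{-s}.
\end{equation}

\paragraph*{Upper volume bound and homophily.}
Let $[a,b]_s$ be admissible for the window $\omega'$, with largest entry $A$. If $s<T+6r$, then the upper bound in (G2) holds for a suitable $K$, and $s-q$ is bounded in (G3), so there is nothing to prove.

Otherwise choose $h\in\mathcal H$ with $s-T-6r<2h\le s-T-4r$. The hypotheses of Lemma~\ref{lem:short} hold. Let $\be$ be the concatenation of $(a,A,h)$, $\bc_h$, $(h,h)$ and $(h,A,b)$. It has length 64, largest entry $A$ and depth $2h-t_0\ge s-T-7r$, and it is admissible for the window $\omega$.

Take any $v\in V_b\cap B_s(u)$. By~\eqref{eq:sandwich}, $(u,v)\in U_h$. By~\eqref{eq:probe}, independent probes $X_u$ and $X_v$ as in Lemma~\ref{lem:short} satisfy $\Delta_h(X_u,X_v)\le14$ with probability at least $0.96$. Between any two vertices at that distance, Lemma~\ref{lem:chain} shows that $\bc_h$ followed by $(h,h)$ has density at least $\beta\kappa^{-1}2^{2h}$. Reversing the last two steps of $\be$ with~\eqref{eq:rev}, we obtain
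\begin{equation}\label{eq:dominate}
p_\be(u,v)\ge0.96\,\beta\kappa^{-5}2^{2h}\ge\beta'2^s\qquad\text{for all }v\in V_b\cap B_s(u),
\end{equation}
where $\beta'>0$ is a constant. Since $p_\be(u,\cdot)$ integrates to one, $\nu_b(B_s(u))\le2^{-s}/\beta'$. This completes (G2).

By~\eqref{eq:vol} and~\eqref{eq:dominate}, the uniform law on $V_b\cap B_s(u)$ is at most $2\kappa^4/\beta'$ times the law of the end of a walk of type $\be$ from $u$. Let $q$ be as in (G3), with $s-q\ge T+7r$. Lemma~\ref{lem:long} bounds the fraction of vertices with $u\not\approx_qv$ by
\[
\frac{2\kappa^4}{\beta'}\,\eps_{64}(s-q-T-7r).
\]
This proves (G3), and with it Theorem~\ref{thm:main}(a). \qed

\section{Necessity of the pentagon condition}\label{app:necessary}

We prove Theorem~\ref{thm:main}(b). Take a rooted walk of type $\ba$, with length $\ell\le3$ and depth $s$, and let $q=s-t\ge\sigma(\ba)$. Let $t'\ge0$ be an integer such that $s'=s-t'-\lceil2\alpha\rceil$ is at least $q$.

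By (G1), except with probability $3\eps(t')$, every step has $\rho^\alpha\le2^{t'-s}$. The triangle inequality then gives $\rho(v_0,v_\ell)^\alpha\le2^{-s'}$.

The two ends are independent. One of them, say $v_\ell$, is reached from the root through a step of depth $s$, so by~\eqref{eq:upper} it has density at most $\kappa^62^s$. Condition on $v_0$. By~\eqref{eq:floor}, (G2) and (G3), the vertices of $V_{a_\ell}\cap B_{s'}(v_0)$ that are not similar to $v_0$ at depth $q$ have measure at most $K2^{-s'}\eps(s'-q)$. Therefore
\[
\P(v_0\not\approx_qv_\ell)\le3\eps(t')+\kappa^6K\,2^{t'+\lceil2\alpha\rceil}\,\eps\big(t-t'-\lceil2\alpha\rceil\big).
\]
The minimum over $t'$ tends to zero as $t\to\infty$. \qed

\section{Coordinates on a sphere}\label{app:sphere}

We prove Corollary~\ref{cor:hyp}. Start from the latent geometry of Theorem~\ref{thm:main}, rename its window $\omega$ and its error function $\eps$, and put $\delta_s=2^{-s/\alpha}$. Fix an integer $t$ with $\eps(t)<1$.

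If $|a-b|\le\omega-t$, then each vertex of $V_a$ is within distance $\delta_{a+b-t}$ of $V_b$. This follows from (G1) when $a+b\ge t$, and from $\rho\le1$ otherwise. Moving one level at a time and summing a geometric series, we find a constant $C_0$ with the following two properties.
\begin{itemize}
\item[(i)] Each vertex of $V_M$ is within $C_0\delta_{2h}$ of $V_h$, for $0\le h\le M$.
\item[(ii)] Each $u\in V_a$ is within $C_0\delta_{s_u}$ of $V_M$, where $s_u=a+\min(M,a+\omega-t)$.
\end{itemize}
For (ii), the first move goes directly to level $\min(M,a+\omega-t)$.

Let $\mathcal X$ be a maximal $9(C_0+1)\delta_{2M}$-separated subset of $V_M$. We show that $\mathcal X$ has bounded doubling constant. Consider at least two points of $\mathcal X$ with mutual distances in $[\delta/2,2\delta]$. Let $h\in[0,M]$ be the smallest integer with $(C_0+1)\delta_{2h}<\delta/4$. It exists by the choice of $\mathcal X$, and $\delta\asymp\delta_{2h}$.

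Move the points to $V_h$ using (i). The balls $B_{2h}$ around the new points are disjoint, and by (G2) each has $\nu_h$-measure at least $2^{-2h}/K$. They all lie in one ball $B_{2h-O(1)}$ around a vertex of $V_h$, which has measure $O(2^{-2h})$. So the number of points is bounded.

Assouad's theorem~\cite{assouad} states that $(\mathcal X,\rho^{1/2})$ has a bi-Lipschitz embedding in some $\mathbb R^D$, where $D$ and the distortion depend only on the doubling constant. The image is bounded, so we may carry it bi-Lipschitz into a small cap of $\mathbb S^D$. Place each $u\in V$ at the image of a nearest point of $\mathcal X$. By (ii), that point is within $O(\delta_{s_u})$ of $u$.

A type that is admissible for the window $\omega-t$ and has an end in the level of $u$ has depth at most $s_u$. Let $B'_s(u)=\{v:\theta_{uv}^{2\alpha}\le2^{-s}\}$. If the cap is a small enough constant, then
\[
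B_s(u)\cap V_b\subseteq B'_s(u)\cap V_b\subseteq B_{s-O(1)}(u)
\]
for all levels and depths that occur in (G1)--(G3) with that window. These inclusions transfer the three properties to $\theta$, with exponent $2\alpha$ and a window reduced by a constant. Rename this exponent $\alpha$.

Since $k\ge2$ and $\omega\le2M$, all degrees in $V$ lie in $[1,N]$, so $0\le R_u\le R$. The hyperbolic law of cosines reads
\[
\cosh\operatorname{dist}_{\mathbb H}(u,v)=\cosh(R_u-R_v)+2\sinh R_u\sinh R_v\sin^2(\theta_{uv}/2).
\]
It gives
\[
\operatorname{dist}_{\mathbb H}(u,v)=\max\big(|R_u-R_v|,\ R_u+R_v+2\ln\theta_{uv}\big)+O(1).
\]
The first entry of the maximum is at most $R$. The second equals $R+(2/\alpha)\ln\big(N\theta_{uv}^\alpha/(d_ud_v)\big)$. This proves~\eqref{eq:hyp}. \qed

\end{document}
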